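# Parameterized Complexity of Single-Machine Scheduling with Few Processing Times and Few Window Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Robotic Process Automation (RPA), the jobs of one queue often share a processing time and a time-window size. Dvořák et al. showed that single-machine scheduling is hard with two processing times and two window sizes, using a reduction that stores its input in precedence chains. We ask what happens without precedence constraints. For every fixed pair $p>q\ge 2$, we show that $1|r_j,d_j,p_j\in\{p,q\}|*$ is XNLP-complete parameterized by the number of distinct window sizes. With two window sizes, $1|r_j,d_j|*$ is XNLP-complete parameterized by the number of processing times, or by the largest one. Together with known polynomial cases, this gives two dichotomies. Inputs of length $N$ with $a$ processing times and $b$ window sizes can be decided in time $N^{ab+O(1)}$. We show that the optimal exponent is $\Theta(ab)$ over all $a,b\ge2$ if and only if the primal pathwidth Exponential Time Hypothesis holds.

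*Keywords:* Scheduling, Time Windows, Robotic Process Automation, Parameterized Complexity

## 1. Introduction

An RPA system executes business transactions that wait in queues. Transactions in the same queue often take the same time, and a service level agreement requires each to be finished within a fixed time of its arrival. An instance may therefore have thousands of jobs but few processing times $p_j$ and few window sizes $d_j-r_j$.

Dvořák, Novák, Šůcha, Knop and Hanen (2026) proposed the number of window sizes as a parameter for this reason. They proved that single-machine scheduling with chains is NP-hard with two processing times and two window sizes, and XNLP-hard parameterized by the number of chains. Each chain in their reduction spells a word in the two processing times, so the precedences are essential.

They also observe that precedences within a queue can be dropped when its jobs share a processing time and a window size. For that setting they give an additive guarantee for the earliest-due-date rule. We study its exact complexity:

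> *If the jobs are independent, do few processing times and few window sizes make the problem fixed-parameter tractable?*

There is reason to hope so. Independent jobs of equal length are interchangeable inside their windows, and the known hardness proof for two lengths nests windows to unbounded depth. We show that the problem is nevertheless XNLP-hard, even if every job has length 2 or 3.

## 2. Related work

### Scheduling

The problem $1|r_j,d_j|*$ is strongly NP-hard (Garey and Johnson, 1979). The classical reduction cuts the time line into gaps with fixed jobs. It needs only two window sizes, but unboundedly many processing times.

The problem is polynomial for one processing time (Simons, 1978) and for processing times $\{1,p\}$ (Sgall, 2012). Elffers and de Weerdt (2014) proved NP-hardness for every fixed pair $p>q\ge2$. Theirs is the closest earlier result. Their reduction has one stack of nested windows per processing time, and the number of window sizes grows with the input formula. We borrow the idea of two stacks, and the last room of our exchange gadget adapts their block $V^+$.

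### Parameterized complexity

Mallem, Hanen and Munier-Kordon (2024) showed that the problem is FPT parameterized by the proper level, the largest number of windows that strictly contain one window at both ends. Two window sizes already allow unbounded proper level.

Our reductions start from Binary Shuffle Product, which Bodlaender and Mallem (2026) proved XNLP-complete. They pass through a grid version of Target Outdegree Orientation (Bodlaender, Cornelissen and van der Wegen, 2022), written as a packing problem as in Bodlaender, Hanaka and Otachi (2026). Bodlaender and Szilágyi (2024) proved hardness of related flow problems on planar graphs and with small capacities. We need a particular grid with a linear bound on its width, so we prove that step directly.

## 3. Contribution and outline

Write $\#p$ for the number of distinct processing times and $\#\Delta$ for the number of distinct window sizes. Table 1 places our results among the known ones.

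**Table 1.** Complexity of $1|r_j,d_j|*$. Only the fourth row has precedences.

| Restriction | Parameter | Result | Reference |
|---|---|---|---|
| $\#\Delta=1$ | – | P | Dvořák et al. (2026) |
| $p_j\in\{1,p\}$ | – | P | Sgall (2012) |
| $p_j\in\{p,q\}$, $p>q\ge2$ | – | NP-hard | Elffers and de Weerdt (2014) |
| $k$ chains, $\#p=\#\Delta=2$ | $k$ | XNLP-hard | Dvořák et al. (2026) |
| $p_j\in\{p,q\}$, $p>q\ge2$ | $\#\Delta$ | **XNLP-complete** | Theorems 7 and 10 |
| $\#\Delta\le2$ | $\#p$ or $p_{\max}$ | **XNLP-complete** | Theorems 9 and 10 |
| $\#p\le a$, $\#\Delta\le b$, with $a,b\ge2$ | – | **exponent $\Theta(ab)$ iff pw-ETH** | Theorem 12 |

The main result is Theorem 7. Its difficulty is that a job with a large window can take the place of a job of the same length whose window is nested inside it. Information stored at different nesting depths therefore mixes.

We prevent this by giving jobs values that grow with depth, so that any misplaced job causes a loss that the instance cannot afford. This requires trading one long job for arbitrarily many short ones, although $p/q$ is fixed. Lemma 5 does so with seven window sizes.

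Section 4 gives the definitions. Section 5 contains the reductions, and Section 6 the algorithms and the resulting classification. Section 7 discusses consequences for RPA, and Section 8 concludes.

## 4. Preliminaries

### General notation

We write $[n]=\{1,\dots,n\}$. When $[x,y]$ is a range of indices or register values, it contains only integers.

### Parameterized complexity

The class XNLP consists of the parameterized problems decidable nondeterministically in time $f(k)N^{O(1)}$ and space $f(k)\log N$. Here $N$ is the input length, $k$ is the parameter and $f$ is computable. Hardness is under *pl-reductions*, which are parameterized reductions using space $O(f(k)+\log N)$. It implies W[$t$]-hardness for every $t$. Hardness is *strong* if it holds with all numbers in unary.

**Theorem 1** (Bodlaender and Mallem, 2026, Theorem 2). *Deciding whether a binary word $v$ is an interleaving of given words $u_1,\dots,u_\ell$ is XNLP-complete parameterized by $\ell$.*

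### The primal pathwidth ETH

Consider 3-SAT where the formula $\varphi$ comes with a path decomposition of its primal graph, of width $\mathrm{pw}$. We use the *primal pathwidth Exponential Time Hypothesis* (pw-ETH; see arXiv:2612.30809) in this form: there is a $\delta>0$ such that no algorithm solves this problem in time $2^{\delta\,\mathrm{pw}}|\varphi|^{O(1)}$.

We do not assume the stronger ETH, of which a refutation has been reported (see arXiv:2612.07761). The only statement involving pw-ETH is Theorem 12, which covers both its truth and its failure.

### Scheduling

Each job $j$ has a positive integer processing time (or *length*) $p_j$ and a *window* $[r_j,d_j]$ with integer endpoints. The problem $1|r_j,d_j|*$ asks for integer start times such that the jobs run without interruption, inside their windows and one at a time. A *wall* is a job with $d_j-r_j=p_j$, so its position is fixed.

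**Theorem 2.** *The problem $1|r_j,d_j|*$ is polynomial if $\#\Delta=1$ (see Dvořák et al., 2026), and if all processing times lie in $\{1,p\}$ (Sgall, 2012).*

## 5. Hardness results

### 5.1. A packing problem on a grid

Consider a grid of *cells* $(s,t)\in[T]\times[K]$, where $s$ is the row and $t$ the column. For $s\in[0,T]$ and $t\in[0,K]$ of equal parity, the *brick* $B_{s,t}$ consists of the cells in $\{s,s+1\}\times\{t,t+1\}$. The brick is *even* or *odd* according to this parity. Every cell lies in exactly one even brick and one odd brick.

> **Brick Packing**
>
> *Input:* For every cell $z$, a number $m_z\ge0$ of items of a common size $w_z\in\{1,2,3\}$. For every brick $B$, a demand $D(B)\ge0$. All numbers are in unary.
>
> *Question:* Can every item be given to one of the two bricks containing its cell, so that every brick $B$ receives total size exactly $D(B)$?

Let $W$ be the total size of all items, and $W(B)$ the total size of the items in the cells of $B$. We assume $\sum_B D(B)=W$ and $D(B)\le W(B)$, since otherwise the answer is no. The *rank* of $B_{s,t}$, denoted $\operatorname{rk}B_{s,t}$, is $t$ for an even brick and $K-t$ for an odd brick.

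We reach this problem through an auxiliary one. A *register system* has $\ell$ registers with values in $[0,R]$, where $R\ge1$ is given in unary, and a sequence of steps. Every step lists, for every register, a set of transitions $x\to x'$, each *marked* or *unmarked*. A *run* starts with all registers at 0. In every step, each register takes a listed transition from its current value, and exactly one of these $\ell$ transitions is marked.

**Lemma 3.** *Deciding whether a register system has a run is XNLP-hard parameterized by $\ell$.*

*Proof.* In Theorem 1 we may assume $|v|=\sum_i|u_i|$. Create one step for every position $j$ of $v$. In this step, register $i$ has all unmarked transitions $x\to x$, and the marked transition $x\to x+1$ whenever $u_i[x+1]=v[j]$. Runs correspond to interleavings. ∎

**Lemma 4.** *A register system with $\ell$ registers can be transformed in logarithmic space into an equivalent instance of Brick Packing with $K=2\ell+15$.*

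*Proof.* We first write the system as a program on counters holding tokens. The program is a sequence of two kinds of instructions.

- A *test* fails unless a specified counter is empty.
- An *option* is a list of moves, which is either executed completely or skipped. A move takes one token from a specified counter to another, and fails if the first is empty.

The program accepts if some execution never fails and ends with the initial contents.

Use counters $X_1,\dots,X_\ell,Y,Z,E,E',M,M'$. Initially $Z$ holds $\ell R$ tokens, $E$ and $M$ hold one each, and the others are empty. To *flush* one counter into another, use $R$ options of one move each and then test the first counter.

For each step, treat the registers $i=1,\dots,\ell$ in turn. For every transition $x\to x'$ of register $i$, create an option that moves

- one token from $E$ to $E'$,
- one token from $M$ to $M'$, if the transition is marked,
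- $x$ tokens from $X_i$ to $Z$, and then $x'$ tokens from $Z$ to $Y$.

After these options, test $E$ and $X_i$, flush $Y$ into $X_i$, and flush $E'$ into $E$. After the last register of the step, test $M$ and flush $M'$ into $M$. After the last step, flush every $X_i$ into $Z$.

The counter $E$ forces exactly one transition per register, and the test of $X_i$ forces it to start from the current value. The counter $M$ forces exactly one marked transition per step. So the program accepts if and only if the system has a run.

*The grid.* Call the counters $C_1,\dots,C_k$, where $k=\ell+6$, and let $\theta$ be the number of tokens. Every row contains the following *tracks*, one per cell and in this order:
$$\text{source},\ \text{separator},\ C_1,\ \text{separator},\ \dots,\ C_k,\ \text{separator}.$$
One more track, the *head*, is inserted between two of them. Thus $K=2k+3=2\ell+15$.

The source has one item of size 1. A separator has no items. A counter has $\theta$ items of size 2. The head has one item, of size 1 when the head is *empty* and of size 3 when it is *loaded*.

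Given an assignment of items, the *content* of a cell in row $s$ is the total size that it gives to its brick of the form $B_{s,t}$. For $0<s<T$, let $D(B_{s,t})$ be the total size of the items in its cells of row $s+1$. This demand is met if and only if the brick's cells have the same total content in both rows.

Between rows $s$ and $s+1$, the head shares a brick with one neighbouring track, its *partner*. We may let the head stay or swap columns with its partner. If it stays, its next partner is its other neighbour. We can therefore route the head to any track within $O(K)$ rows.

The head starts empty in column 2. We then append rows for each instruction.

- For a test, append a row in which the tested counter has no items.
- For an option, route the head so that the source is its partner, and then keep it away from the source until the option ends. For each move from $C_i$ to $C_j$, change the head from empty to loaded while its partner is $C_i$. Then change it back while its partner is $C_j$.

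Finally, return the head to column 2 and let it stay for at least one more row, stopping at an even row $T$.

Every brick $B_{0,t}$ or $B_{T,t}$ contains exactly one track other than a separator. Choose its demand to fix the content of that track: 1 for the source, 0 for the head, and twice the initial number of tokens for a counter.

*Correctness.* A brick without the head contains at most one track other than a separator, so it copies contents from one row to the next.

Write the content of the head as $\zeta$ or $3\zeta$, with $\zeta\in\{0,1\}$. If its partner is a counter or a separator, then the partner's content is even, so $\zeta$ is preserved. The partner's content then falls by $2\zeta$ when the head becomes loaded, rises by $2\zeta$ when it becomes empty, and is otherwise unchanged. The source always has content $1-\zeta$, and $\zeta$ can be chosen freely whenever the source is the partner.

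Hence an option is executed if $\zeta=1$ and skipped if $\zeta=0$. Contents are nonnegative, and a tested counter has content 0. The upper bound $2\theta$ excludes no execution. Solutions therefore exist exactly when the program accepts. Both transformations need only a constant number of indices. ∎

### 5.2. Hardness with two processing times

Fix integers $p>q\ge2$. Jobs of length $p$ are *long*, and jobs of length $q$ are *short*. We first build a gadget with space for either one long job or $\rho$ short jobs.

**Construction 1** (exchange gadget). Let $p\le\rho\le\rho_{\max}$ be integers. We call $\rho$ the *rate*. Put
$$c=\lfloor (p+1)/q\rfloor-1,\qquad k=\rho-c,\qquad \tau_i=(i-1)(p+3q),\qquad \tau=\tau_{k+1}.$$
Since $0\le c\le p-1$, we have $1\le k\le\rho_{\max}$.

For $i\in[k]$, *room $i$* is the interval $[\tau_i,\tau_i+p+2q]$. The *last room* is $[\tau,\tau+2p+2q]$. Each room is followed by a short wall. Append long and short walls until the gadget has length
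$$\Lambda=\rho_{\max}(p+3q)+2p+3q.$$
The other jobs of the gadget are as follows.

| Job | Length | Window |
|---|---|---|
| $g_i$, for $i\in[k]$ | $q$ | $[\tau_i+p,\ \tau_i+p+q+1]$ |
| $g$ | $q$ | $[\tau+q-1,\ \tau+2q]$ |
| $f$ | $q$ | the last room |
| $y_i$, for $i\in[k-1]$ | $p$ | $[\tau_i+1,\ \tau_{i+1}+p]$ |
| $y_k$ | $p$ | $[\tau_k+1,\ \tau+p+2q-1]$ |
| $x$ | $p$ | $[0,\Lambda]$ |

Including the walls, there are at most seven window sizes, and none depends on $\rho$. A *guest* is an additional job whose window contains the whole gadget.

**Lemma 5.** *The jobs of the gadget can be scheduled in $[0,\Lambda]$ together with $\lambda$ long guests and $\sigma$ short guests if and only if either $(\lambda,\sigma)=(1,0)$, or $\lambda=0$ and $\sigma\le\rho$.*

*Proof.* To host one long guest, start each $y_i$ at $\tau_i+1$ and follow it by $g_i$. Fill the last room with $f$, $g$, $x$ and the guest, in this order.

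To host $\rho$ short guests, fill room $i$ with a long job, $g_i$ and one guest, in this order. The long job is $x$ in room 1 and $y_{i-1}$ in room $i>1$. In the last room, start $g$ at $\tau+q-1$ and follow it by $y_k$. The remaining $p+1$ units hold $f$ and $c$ guests. This places $k+c=\rho$ guests.

Conversely, consider a feasible schedule. Apart from $g_i$, room $i\le k$ has $p+q<2p$ units of time. It therefore holds at most one long job, and if it holds one, it holds at most one short guest.

Suppose that room $i$ holds $y_i$. At most $q$ units follow $g_i$ in this room, so $y_i$ precedes $g_i$ and occupies $[\tau_i+1,\tau_i+p+1]$. The two free intervals have lengths 1 and $q-1$. Since $q\ge2$, the room holds nothing else.

*Case 1: $y_k$ runs in the last room.* It does not fit before $g$. Its deadline then forces $g$ to start at $\tau+q-1$, with $y_k$ immediately after it. Only the final $p+1$ units are usable by other jobs, and they contain $f$. So this room has no further long job and at most $c$ short guests. The $k$ long jobs $x,y_1,\dots,y_{k-1}$ occupy the other $k$ rooms, one each. Hence $\lambda=0$ and $\sigma\le k+c=\rho$.

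*Case 2: $y_k$ runs in room $k$.* Then $y_{k-1}$ cannot use room $k$, so it runs in room $k-1$. By downward induction, every $y_i$ runs in room $i$. The last room therefore holds $f$, $g$, $x$ and all guests. This gives $\lambda p+\sigma q\le p$, which implies the claim because $\rho\ge p$. ∎

**Construction 2.** Take an instance of Brick Packing, and put $H=2^{K+1}$, $U=pH^2$ and $\rho_{\max}=3U$.

*Classes.* We create classes of identical jobs. Every job in a class has a *value*, which is used to choose the rates and in the analysis.

| Class | Length | Value of one job | Number of jobs |
|---|---|---|---|
| odd brick $G$ | $q$ | $\operatorname{val}(G)=2^{\operatorname{rk}G}$ | $U D(G)/\operatorname{val}(G)$ |
| even brick $F$ | $p$ | $\operatorname{val}(F)=pH\,2^{\operatorname{rk}F}$ | $U D(F)/\operatorname{val}(F)$ |
| $S_e$, for an item $e$ of size $w$ | $q$ | $H$ | $wU/H$ |
| $L_e$, for an item $e$ of size $w$ | $p$ | $wU$ | $1$ |

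*Slots.* Divide time into *slots* of length $\Lambda$. A slot either contains an exchange gadget or is *blank*, that is, filled with long and short walls. Every gadget has a long class and a short class as its *owners*. Its rate is the value of a job of the long owner divided by that of a job of the short owner.

*Modules.* Let $e$ be an item of size $w$ whose cell lies in the even brick $F$ and the odd brick $G$. Its *module* consists of $3H+2$ consecutive slots:

1. $wU/\operatorname{val}(F)\le3H$ *front* gadgets owned by $(F,S_e)$, padded with blanks to $3H$ slots;
2. one *middle* gadget owned by $(L_e,S_e)$;
3. one *back* gadget owned by $(L_e,G)$.

The three rates are $p2^{\operatorname{rk}F}$, $wpH$ and $wU/2^{\operatorname{rk}G}$, all integers in $[p,3U]$. The window of $S_e$ is the first $3H+1$ slots of the module. The window of $L_e$ is the last two.

*Zones.* Every cell gets a *zone* consisting of the modules of its items. Pad the zones with blanks to a common length, and add two rows $0$ and $T+1$ of blank zones. Place the zones on the time line row by row, with columns increasing in even rows and decreasing in odd rows.

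The window of an even brick $B_{s,t}$ consists of the zones in rows $s,s+1$ with column at least $t$. For an odd brick, take those with column at most $t+1$. In both cases this is an interval whose length depends only on $t$.

The instance has at most $7+2+(K+1)=K+10$ window sizes.

**Lemma 6.** *The instance from Construction 2 is feasible if and only if the Brick Packing instance has a solution.*

*Proof.* Every gadget lies in the windows of both its owners. We also have the following property.

> $(*)$ If the window of a class $A$ contains a gadget, then the gadget's owner of the same length as $A$ is either $A$ or a class of strictly larger value.

For $S_e$ and $L_e$, the owner is the class itself. Let $A=B_{s,t}$ be even. A cell in its window lies in an even brick $B_{s,t'}$ with $t'\ge t$. The long owner of a gadget in that cell is either this brick or some $L_e$, whose value is at least $U>\operatorname{val}(A)$. The odd case is the same, using $t'\le t$ and $H>\operatorname{val}(A)$. This proves $(*)$.

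Suppose that the packing has a solution. If $e$ is given to $F$, put one job of $F$ in each front gadget, all of $S_e$ in the middle gadget, and $L_e$ in the back gadget. If $e$ is given to $G$, fill the front gadgets with $S_e$, put $L_e$ in the middle gadget, and fill the back gadget with jobs of $G$.

In either case, the module takes jobs of total value $wU$ from the brick that receives $e$. The jobs of a brick $B$ have total value $UD(B)$, so exactly all of them are placed. Lemma 5 gives a feasible schedule.

Conversely, consider a feasible schedule. Every gadget ends with a wall, and every class window is a union of slots. Each class job is therefore a guest of one gadget.

Call the value of one job of a gadget's long owner the *capacity* of the gadget. By Lemma 5 and $(*)$, the total value of its guests is at most its capacity. Equality holds only if it hosts one job of its long owner, or as many jobs of its short owner as its rate.

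A module has total capacity $3wU$, so the total capacity is $3UW$. The total value of all class jobs is
$$U\sum_B D(B)+2UW=3UW.$$
Hence equality holds in every gadget.

Now consider an item $e$. If $L_e$ runs in the middle gadget, then $S_e$ fills all front gadgets, and the back gadget hosts jobs of $G$ of total value $wU$. Give $e$ to $G$. Otherwise $L_e$ runs in the back gadget. The middle gadget then hosts all of $S_e$, and the front gadgets host jobs of $F$ of total value $wU$. Give $e$ to $F$.

All jobs of every brick $B$ are scheduled, so $B$ receives total size exactly $D(B)$. ∎

**Theorem 7.** *For all fixed integers $p>q\ge2$, the problem $1|r_j,d_j,p_j\in\{p,q\}|*$ is strongly XNLP-hard parameterized by $\#\Delta$.*

*Proof.* Combine Lemmas 3, 4 and 6. The resulting instance has at most $2\ell+25$ window sizes. If the packing instance has length $N$, then the number of jobs and all dates are at most $2^{O(K)}N^{O(1)}$. The jobs can be listed in unary using space $O(K+\log N)$, so this is a pl-reduction. ∎

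### 5.3. Hardness with two window sizes

The next construction trades window sizes for processing times. The case $h=1$ gives two window sizes, and the general case is needed for Theorem 12.

**Construction 3.** Take an instance of Brick Packing and an integer $h\ge1$. Put $J=\lceil K/h\rceil$. Add empty columns and bricks of demand zero so that $K=Jh$, and divide the columns into $J$ *strips* of width $h$.

*Windows.* Every cell, including those of two extra empty rows $0$ and $T+1$, gets a zone of a common length. Order the zones by row and then by strip. Within a strip, columns increase in even rows and decrease in odd rows. Give each brick $B_{s,t}$ a window and a *colour* as follows.

- If $h$ divides $t$, the window is all of rows $s$ and $s+1$, and the colour is $t$.
- Otherwise the brick lies in one strip. Its window is the shortest interval containing the zones of $\{s,s+1\}\times\{t,t+1\}$. Its colour consists of its strip and its parity.

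In the second case, put $r=t\bmod h$. The window has $K+h+2-2r$ zones for an even brick and $K+h+2-2(h-r)$ zones for an odd brick. The bricks thus have at most $h$ window sizes and $3J+1$ colours.

A cell $z$ inherits the window and the rank of its even brick $F$. Its colour consists of the colour of $F$, the position of $z$ in the $2\times2$ square of $F$, and $w_z$.

*Jobs.* Number all colours $1,\dots,\Gamma$, where $\Gamma\le13(3J+1)$, and write $\chi(\cdot)$ for the colour of a brick or cell. A *light* job of colour $\chi$ has length
$$P_\chi=13\,(5^{\Gamma+1}+5^\chi).$$
A *heavy* job is longer by 1 for a brick colour, and by $w_z$ for the colour of a cell $z$.

A brick $B$ has $D(B)$ heavy jobs and $W(B)-D(B)$ light jobs. A cell $z$ has $m_z$ jobs of each kind. These jobs take the colour and the window of their brick or cell.

*Gaps.* For every cell $z$ and each of its two bricks $B$, the zone of $z$ contains $m_z$ *gaps for $B$*, each of length
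$$w_zP_{\chi(B)}+P_{\chi(z)}+w_z.$$
All other time is filled with unit walls. The zones are long enough for every gap to be followed by a wall.

The instance has at most $h+1$ window sizes and at most $2\Gamma+1\le105J$ processing times.

**Lemma 8.** *The instance from Construction 3 is feasible if and only if the Brick Packing instance has a solution.*

*Proof.* A gap for $B$ in the zone of $z$ has two intended fillings. It is *active* if it holds $w_z$ heavy jobs of colour $\chi(B)$ and one light job of colour $\chi(z)$. It is *inactive* if it holds $w_z$ light jobs of colour $\chi(B)$ and one heavy job of colour $\chi(z)$.

Given a packing, make one gap for $B$ in the zone of $z$ active for each item of $z$ given to $B$. Make all other gaps inactive. This uses exactly the jobs of every brick and cell.

Conversely, consider a feasible schedule. Since $\sum_BD(B)=W$, the jobs other than walls have the same total length as the gaps. Every gap is therefore filled exactly.

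Put $P=13\cdot5^{\Gamma+1}$. All these jobs have lengths strictly between $P$ and $5P/4$. A gap's length is a sum of $w_z+1\le4$ such lengths, so the gap holds exactly $w_z+1$ jobs. Their total excess over the light lengths is at most 12 and is congruent to $w_z$ modulo 13. It therefore equals $w_z$. Uniqueness of base-5 expansions then determines the multiset of colours. Hence every gap is active or inactive.

Regard a gap for $B$ in the zone of $z$ as having $w_z$ places belonging to $B$ and one belonging to $z$. Every brick and every cell has as many places as jobs.

The cells of a brick's own strip that lie in its window are ordered as in Construction 2. Bricks with a common colour $t$ have disjoint windows. So if the window of a brick contains a cell of another brick of the same colour, the latter has larger rank. It follows that every place of the right colour in the window of a brick or cell $A$ belongs either to $A$ or to something of larger rank. By downward induction on rank, the jobs of $A$ fill exactly the places of $A$.

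The zone of $z$ thus has exactly $m_z$ active gaps. For each, give one item of $z$ to the corresponding brick. Counting the heavy jobs of $B$ shows that it receives total size $D(B)$. ∎

**Theorem 9.** *The problem $1|r_j,d_j|*$ with $\#\Delta\le2$ is strongly XNLP-hard parameterized by $p_{\max}$, and hence also by $\#p$.*

*Proof.* Combine Lemmas 3, 4 and 8 with $h=1$. Then $p_{\max}=2^{O(K)}$. The bounds on size and space are as in the proof of Theorem 7. ∎

## 6. Algorithmic results

### 6.1. XP algorithm and XNLP-completeness

The upper bound combines the exchange argument and the dynamic program for chains of Dvořák et al. (2026).

**Theorem 10.** *Instances of $1|r_j,d_j|*$ of length $N$ with $\#p\le a$ and $\#\Delta\le b$ can be decided in time $N^{ab+O(1)}$. They can also be decided nondeterministically in polynomial time and space $O(ab\log N)$, with numbers in binary.*

*Proof.* Partition the jobs into at most $ab$ *queues* by processing time and window size, and sort each queue by release time. This also sorts it by deadline. If two jobs of a queue run in the opposite order, exchanging them preserves feasibility. So we may process every queue in order.

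For every choice of one prefix per queue, compute the earliest time by which these jobs can be feasibly completed. To do so, try each queue as the source of the last job. The table has at most $N^{ab}$ entries.

The nondeterministic algorithm stores the prefix lengths, guesses the next queue, and starts its next job as early as possible. The current time is a release time plus a sum of processing times. It is stored as one job index and $a$ multiplicities. It can be compared with a release time or deadline bit by bit, using a carry of $O(\log N)$ bits. ∎

Theorems 2, 7, 9 and 10 give two dichotomies.

**Corollary 11.**

(a) *Fix a finite set $\mathcal P$ of positive integers. If at most one element of $\mathcal P$ exceeds 1, then $1|r_j,d_j,p_j\in\mathcal P|*$ is polynomial. Otherwise it is XNLP-complete parameterized by $\#\Delta$.*

(b) *Fix $b\ge1$. If $b=1$, then $1|r_j,d_j|*$ with $\#\Delta\le b$ is polynomial. Otherwise it is XNLP-complete parameterized by $\#p$, and also by $p_{\max}$.*

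### 6.2. The optimal exponent

Let $\alpha(a,b)$ be the infimum of all $\alpha\ge1$ such that instances with $\#p\le a$ and $\#\Delta\le b$ can be decided in time $O(N^\alpha)$. One might hope to replace the product $ab$ in Theorem 10 by the sum $a+b$. The next theorem shows that this would refute pw-ETH.

**Theorem 12.** *If pw-ETH holds, then $\alpha(a,b)=\Theta(ab)$ uniformly over all $a,b\ge2$. If it fails, then $\alpha(a,b)=o(ab)$ as $ab\to\infty$.*

*Proof.* Assume pw-ETH with constant $\delta$. The upper bound is Theorem 10. Since $\alpha(a,b)\ge1$, it suffices to prove the lower bound for $ab\ge10^5$. Fix such $a,b$, and put $\ell=\lceil ab/1000\rceil$.

Take a formula $\varphi$ with a path decomposition of width $\mathrm{pw}$. Greedily assign its variables to $\mathrm{pw}+1$ bit positions so that variables sharing a bag get different positions. Distribute the positions evenly among $\ell$ registers. Then go through the bags in order, creating the following steps.

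- For each new variable, its register takes a marked transition that sets its bit arbitrarily. The other registers keep their values by unmarked transitions.
- For each clause contained in the bag, all registers keep their values. The unmarked transition is always available. The marked one is available if a bit of that register satisfies a literal of the clause.

This system has a run if and only if $\varphi$ is satisfiable. Lemma 4 turns it into a packing instance with
$$K=2\ell+15\le ab/420-10.$$

If $a<105$, apply Construction 2 with lengths 2 and 3. It uses at most $K+10\le b$ window sizes.

If $a\ge105$, apply Construction 3 with $h=b-1$. Since $h\lfloor a/105\rfloor\ge ab/420\ge K$, we have $J\le\lfloor a/105\rfloor$. So it uses at most $a$ processing times and $b$ window sizes.

In both cases, the construction time and the output length are $O\big((|\varphi|\,2^{\mathrm{pw}/\ell})^{C}\big)$. Here $C$ is an absolute constant, and the hidden factor depends on $a$ and $b$. An $O(N^\alpha)$ algorithm thus decides $\varphi$ in time $2^{C\alpha\,\mathrm{pw}/\ell}|\varphi|^{O(1)}$. Hence
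$$\alpha(a,b)\ge\frac{\delta\ell}{C}\ge\frac{\delta\,ab}{1000\,C}.$$

Now assume that pw-ETH fails. We apply the Cook–Levin construction to the nondeterministic algorithm of Theorem 10. Its configurations have $S=O(ab\log N)$ bits, and we use one block of $S$ variables per time step.

A polynomial sequence of Boolean gates, keeping $O(S)$ values at a time, checks that each block follows from the previous one. The scanned input symbol is found by comparing the input head's position with each of the $N$ positions in turn. Writing clauses for these gates, and fixing the initial and accepting states, gives an equivalent 3-CNF formula. It has length $N^{O(1)}$ and a path decomposition of width $O(S)$.

For every $\delta>0$, such formulas can be decided in time $2^{\delta\,\mathrm{pw}}|\varphi|^{c_\delta}$ for some constant $c_\delta$. Therefore $\alpha(a,b)=O(\delta ab+c_\delta)$ for every $\delta>0$, with an absolute hidden constant. This gives $\alpha(a,b)=o(ab)$. ∎

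## 7. Consequences for RPA scheduling

Suppose that every queue has one processing time and one service level. By Theorem 10, queues that agree in both can be merged, and a fixed number of queues can be scheduled in polynomial time. By Theorem 7, the degree of this polynomial must grow with the number of queues unless XNLP $\subseteq$ FPT. This holds even with lengths 2 and 3, and whether or not the queues must be served in order of arrival.

The results also bear on how transactions are grouped into jobs. Making the job lengths divide one another does not help, since Theorem 7 covers lengths 2 and 4. By Corollary 11, the restrictions that do help are a single service level, or a single job length other than 1.

## 8. Conclusion

Few processing times and few window sizes leave single-machine scheduling XNLP-complete even without precedence constraints. Either quantity can be fixed at two, and under pw-ETH the optimal exponent is proportional to their product.

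Our reductions lose a large constant factor, so the exact exponent remains open. For lengths 2 and 3, can the exponent $2b+O(1)$ be reduced to $b+O(1)$? Construction 2 also uses exchange rates exponential in the number of window sizes. We do not know whether polynomial rates suffice.

## References

- Bodlaender, H.L., Cornelissen, G., van der Wegen, M., 2022. Problems hard for treewidth but easy for stable gonality. WG 2022.
- Bodlaender, H.L., Hanaka, T., Otachi, Y., 2026. Hardness proofs for XNLP and XALP using Generalized Unary Bin Packing. arXiv:2612.16622.
- Bodlaender, H.L., Mallem, M., 2026. The parameterized complexity of scheduling with precedence delays: Shuffle Product and Directed Bandwidth. arXiv:2605.03727.
- Bodlaender, H.L., Szilágyi, K., 2024. XALP-completeness of parameterized problems on planar graphs. arXiv:2402.03087.
- Dvořák, M., Novák, A., Šůcha, P., Knop, D., Hanen, C., 2026. Parameterized complexity of scheduling problems in Robotic Process Automation. arXiv:2601.11984.
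- Elffers, J., de Weerdt, M., 2014. Scheduling with two non-unit job lengths is NP-complete. arXiv:1412.3095.
- Garey, M.R., Johnson, D.S., 1979. *Computers and Intractability*. Freeman.
- Mallem, M., Hanen, C., Munier-Kordon, A., 2024. A new structural parameter on single machine scheduling with release dates and deadlines. ISCO 2024.
- Sgall, J., 2012. Open problems in throughput scheduling. ESA 2012.
- Simons, B., 1978. A fast algorithm for single processor scheduling. FOCS 1978.
- *An EPTAS for makespan minimization on uniform machines*, 2026. arXiv:2612.07761.
- *The Primal Pathwidth ETH*, 2026. arXiv:2612.30809.
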